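# Prophet Inequalities for General Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler must buy one unit of a divisible commodity from $n$ suppliers whose convex cost functions are drawn independently from known distributions and revealed one at a time. We prove prophet inequalities that assume no parametric form for these functions. If marginal costs lie in $[\ell,u]$, the competitive ratio is exactly $(1+\sqrt{u/\ell})/2$ for every $n\ge2$. This follows from the sharp inequality $\mathbb E[\mathrm{ALG}]^2\le u\,\mathbb E[\mathrm{OPT}]$, which holds whenever a convex outside option, available after the last supplier, can provide the whole unit at cost $u$. Thus, for independent suppliers in a fixed order, convex costs are no harder than linear costs. For i.i.d. suppliers they are strictly harder. The fraction of the prophet's savings over the outside option that the gambler can guarantee lies in $[0.7,0.726)$, below the Hill–Kertz constant $0.745$. The guarantee of $0.7$ improves on $1-1/e$ and also holds for non-identical suppliers in random order.

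## Keywords

Prophet inequality, divisible goods, posted prices, entropy method

## 1. INTRODUCTION

Consider a utility that must contract for a fixed amount of energy. Generators approach it one by one, each with a random convex cost curve, and every contract is signed before the next curve is seen. Qin, Rajagopal, Vardi and Wierman [1] introduced this problem and set two goals: explicit competitive ratios for broad classes of costs, and simple algorithms with good guarantees. Their bounds concern monomial costs $a_ix^p$. Capacity limits, block offers and even the costs $a_ix^2+b_ix$ fall outside that class. We pursue both goals for general convex costs.

With linear costs this is a stopping problem, and much is known. For independent rewards in $[0,1]$, Hill [2] proved that the prophet's value $M$ and the gambler's value $V$ satisfy $M\le 2V-V^2$. For i.i.d. rewards the optimal guarantee is $V\ge0.745\ldots M$ [3, 4]. In random order it is $0.7226\ldots$ [5], and about $0.7222$ for non-adaptive rules [6]. For costs in $[\ell,u]$, Li and Wu [7] show that the ratio is $\Theta(\sqrt{u/\ell})$ in general and at most $(u/\ell)^{1/e}$ in the i.i.d. case.

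Much less is known for a divisible good. Maximizing the savings over a linear outside option amounts to selling such a good to buyers with concave valuations. In a fixed order, one half of the prophet's value is attainable [8, 9]. For i.i.d. or randomly ordered buyers, the best earlier guarantee we know is $1-1/e$. It comes from discretizing the good and applying the theorem of Ehsani et al. [10] for XOS valuations, and for that class in random order $1-1/e$ is optimal [11].

We ask which of the sharp linear results survive convexity, and obtain three answers.

(i) Hill's inequality survives intact. This determines the competitive ratio for all convex costs with marginal costs in $[\ell,u]$ (Section 3).

(ii) For i.i.d. or randomly ordered suppliers and an outside option, the gambler can secure $0.7$ of the prophet's savings. When the outside option is linear, an anonymous rising price approaches this guarantee (Section 4).

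(iii) The i.i.d. results do not survive. The constant $0.745$ drops below $0.726$, and the exponent $1/e$ rises to $1/2$ (Section 5).

The exact i.i.d. savings constant remains open.

## 2. MODEL AND PRELIMINARIES

A *cost function* is a continuous convex function $c:[0,1]\to[0,\infty)$ with $c(0)=0$. Its right derivative $c'$ is the *marginal cost*. The cost functions $c_1,\dots,c_n$ are independent, with known distributions. After seeing $c_i$, the gambler irrevocably chooses $x_i\ge0$. The prophet sees all the functions before choosing. We write ALG and OPT for their total costs. As in [1], these are production costs, not payments.

Without an outside option, we require $\sum_ix_i=1$. An *outside option* is a known cost function $c_0$, with $u=c_0(1)>0$, from which the remainder is bought after stage $n$. (In [1] the known option is instead the first supplier.) We then require $\sum_i x_i\le1$, and the total cost is $\sum_ic_i(x_i)+c_0(1-\sum_ix_i)$. The *savings* of the two players are $u-\mathrm{ALG}$ and $u-\mathrm{OPT}$. The outside option is *linear* if $c_0(x)=ux$, and it suffices to prove guarantees in this case.

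LEMMA 1. *Replace $c_0(x)$ by $ux$ and each $c_i$ by*
$$\tilde c_i(\xi)=\min_{0\le\theta\le1}\{c_i(\theta\xi)+\xi c_0(1-\theta)\}.$$
*This leaves* OPT *unchanged, and every policy for the new instance yields a policy for the original instance that costs no more.*

*Proof.* The function $c_i(x)+\xi c_0(1-x/\xi)$ is jointly convex on $0\le x\le\xi$, so $\tilde c_i$ is a cost function. When the new policy buys $\xi_i$, buy $\theta_i\xi_i$, where $\theta_i$ is a minimizer. By Jensen's inequality,
$$c_0\Big(1-\sum_i\theta_i\xi_i\Big)\le\sum_i\xi_ic_0(1-\theta_i)+\Big(1-\sum_i\xi_i\Big)u,$$
so the cost does not increase. Conversely, given an original allocation with $X=\sum_ix_i>0$, the choice $\xi_i=x_i/X$, $\theta_i=X$ reproduces its cost. If $X=0$, take $\xi=0$. ∎

The *supply curve* $q_i(p)$ is the length of $\{y\in[0,1):c_i'(y)\le p\}$. With a linear outside option the prophet buys the cheapest marginal units, so
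$$\mathrm{OPT}=\int_0^u\Big(1-\sum_iq_i(p)\Big)_+dp. \tag{1}$$

### 2.1 The optimal algorithm

Fix the order and a linear outside option. The least expected cost of buying $r\in[0,1]$ from stage $i$ onward satisfies
$$J_{n+1}(r)=ur,\qquad J_i(r)=\mathbb E\min_{0\le x\le r}\{c_i(x)+J_{i+1}(r-x)\}.$$
This is the dynamic program of [1]. Each $J_i$ is convex and nondecreasing, with $J_i(0)=0$. Let $v_i$ be its left derivative, extended by $0$ to $(-\infty,0]$.

Buying $x$ at stage $i$ gains $\int_0^x(v_{i+1}(r-y)-c_i'(y))\,dy$ over buying nothing. The integrand is nonincreasing, so
$$J_{i+1}(r)-J_i(r)=\mathbb E\int_0^1\big(v_{i+1}(r-y)-c_i'(y)\big)_+dy. \tag{2}$$
The right side is nondecreasing in $r$. Hence $0\le v_i\le v_{i+1}\le u$.

## 3. EXACT CONVEX PROPHET INEQUALITIES

In this section the suppliers arrive in a fixed order, and ALG is the cost of the optimal policy.

THEOREM 1. *For any independent cost functions and any outside option with $c_0(1)=u$,*
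$$\mathbb E[\mathrm{ALG}]\le\sqrt{u\,\mathbb E[\mathrm{OPT}]}.$$
*For a linear outside option and $n\ge2$, equality is attained at every value of $\mathbb E[\mathrm{OPT}]$ in $[0,u]$.*

THEOREM 2. *Suppose there is no outside option. For $n\ge2$ and $0<\ell<u$, the supremum of $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ over independent cost functions with marginal costs in $[\ell,u]$ is*
$$\frac12\left(1+\sqrt{\frac u\ell}\right).$$

For $u=1$, Theorem 1 says that the expected savings satisfy $M\le2V-V^2$, so its linear case is Hill's inequality. With convex costs, the past affects the prophet through an entire residual demand curve. Our induction therefore bounds the prophet's cost for all such curves at once.

*Proof of Theorem 1.* By Lemma 1 and scaling, assume $c_0(x)=x$. Put $z=J_1(1)=\mathbb E[\mathrm{ALG}]$, and assume $z>0$. For a nonincreasing $\beta:[0,2z]\to[0,1]$, define
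$$P_i(\beta)=\mathbb E\int_0^{\min(2z,1)}\Big(\beta(p)-\sum_{k=i}^nq_k(p)\Big)_+dp,$$
$$\Phi(\beta,v)=\int_0^{2z}\!\!\int_0^{\beta(p)}v(s)\,\mathbf 1\{v(s)>p\}\,ds\,dp .$$
Let $\eta(s)\le2z$ be the length of the initial interval $\{p:\beta(p)>s\}$. By Fubini's theorem, $\Phi(\beta,v)=\int_0^1v\min(\eta,v)\,ds$. We claim that for all $i$ and $\beta$,
$$P_i(\beta)\ge\Phi(\beta,v_i)-\int_0^1(z-v_i(s))_+^2\,ds. \tag{3}$$
This holds for $i=n+1$, because $P_{n+1}(\beta)=\Phi(\beta,v_{n+1})$. Assume it for $i+1$, and write $v=v_{i+1}$.

*Step 1: the effect of supplier $i$ on $\Phi$.* If $w:[0,2z]\to[0,\infty)$ is nonincreasing and $a\ge0$, then
$$\int_0^{2z}w(p)\,\mathbf 1\{a\le p<w(p)\}\,dp\le\int_0^{2z}(w(p)-a)_+\,dp. \tag{4}$$
To see this, note that $\{p:w(p)>p\}$ is an initial interval, of length $T$ say, and that $w\ge T$ on $[0,T)$. If $T\le a$, the left side of (4) vanishes. Otherwise $\int_0^aw\ge aT$, so $\int_a^Tw\le\int_0^T(w-a)$. This proves (4).

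Now put $w_y(p)=v(\beta(p)-y)$, which is nonincreasing in $p$. Substituting $s=\beta(p)-y$ gives
$$\Phi(\beta,v)-\Phi((\beta-q_i)_+,v)=\int_0^1\!\!\int_0^{2z}w_y(p)\,\mathbf 1\{c_i'(y)\le p<w_y(p)\}\,dp\,dy.$$
Apply (4) for each $y$, take expectations, and use (2):
$$\Phi(\beta,v)-\mathbb E\,\Phi((\beta-q_i)_+,v)\le\int_0^{2z}(J_{i+1}-J_i)(\beta(p))\,dp=\int_0^1\eta\,(v-v_i)\,ds. \tag{5}$$

*Step 2: absorbing the loss.* For a number $\eta\in[0,2z]$, let
$$\phi_\eta(t)=t\min(\eta,t)-(z-t)_+^2,\qquad t\ge0.$$
For $t>\eta$ its derivative is $\eta+2(z-t)_+$. For $t<\eta$ its derivative is $2t+2(z-t)_+\ge2z$. In both cases $\phi_\eta'\ge\eta$.

By independence, $P_i(\beta)=\mathbb E\,P_{i+1}((\beta-q_i)_+)$, and $(\beta-q_i)_+$ is nonincreasing. The induction hypothesis, (5) and $v_i\le v$ give
$$P_i(\beta)\ge\int_0^1\big[\phi_{\eta(s)}(v(s))-\eta(s)(v(s)-v_i(s))\big]ds\ge\int_0^1\phi_{\eta(s)}(v_i(s))\,ds.$$
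This is (3).

*Step 3: conclusion.* Take $\beta\equiv1$, so that $\eta=2z$ on $[0,1)$. Since $\phi_{2z}(0)=-z^2$ and $\phi_{2z}'\ge2z$, (1) and (3) give
$$\mathbb E[\mathrm{OPT}]\ge P_1(\beta)\ge\int_0^1(2zv_1(s)-z^2)\,ds=z^2.$$

For equality, fix any $z\in[0,1]$. Let $c_1(x)=zx$, and let $c_2(x)$ be $x$ with probability $z$ and $0$ otherwise. Give all other suppliers the cost $x$. Then $\mathbb E[\mathrm{ALG}]=z$ and $\mathbb E[\mathrm{OPT}]=z^2$. ∎

*Proof of Theorem 2.* Write $c_i(x)=\ell x+(u-\ell)\hat c_i(x)$, so that $0\le\hat c_i'\le1$. Adding the outside option $c_0(x)=x$ to the instance $\hat c$ helps neither player, since supplier $n$ is never more expensive at the margin. By Theorem 1, for some $z\in[0,1]$,
$$\mathbb E[\mathrm{ALG}]=\ell+(u-\ell)z,\qquad \mathbb E[\mathrm{OPT}]\ge\ell+(u-\ell)z^2.$$
Equality is attainable for each $z$. With $\rho=\sqrt{u/\ell}$, the theorem follows from the identity
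$$\frac{1+\rho}2\big(1+(\rho^2-1)z^2\big)-\big(1+(\rho^2-1)z\big)=\frac{\rho-1}2\big(1-(1+\rho)z\big)^2.\qquad∎$$

The worst case is a sure marginal cost $\sqrt{u\ell}$ followed by a long shot. These are the coefficient distributions found in [1] for two quadratic stages.

## 4. A SIMPLE PRICING ALGORITHM

THEOREM 3. *Suppose there is an outside option, and the independent suppliers are identically distributed or arrive in uniformly random order. For every integer $N\ge1$, some policy satisfies*
$$u-\mathbb E[\mathrm{ALG}]\ \ge\ 0.7\,\big(u-\mathbb E[\mathrm{OPT}]\big)-\frac{2u}N.$$
*If the outside option is linear, the policy is* RISING PRICE, *defined below. Its schedule is found in at most $2nN^3$ adjustment steps, each of which evaluates $N$ expectations.*

Letting $N\to\infty$ shows that the gambler's optimal savings are at least $0.7$ of the prophet's.

We compare the two players at every price, as Correa, Saona and Ziliotto [12] do for one indivisible item. Calibrating acceptance to a fixed fraction of the prophet's also comes from the single-item literature [6, 13]. There, the probability that the item remains is a product over the arrivals. The expected unfilled demand has no such form, and we replace it by an entropy inequality (Lemma 2).

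### 4.1 The algorithm

By Lemma 1, assume the outside option is linear. For $1\le j\le N$, *level* $j$ is the price $ju/N$, and $q_{ij}=q_i(ju/N)$. At level $0$ nothing is bought, so $q_{i0}=0$. A *schedule* is a nondecreasing right-continuous step function $L:[0,1)\to\{0,\dots,N\}$. The levels in its range are *used*.

RISING PRICE draws $n$ independent uniform times in $[0,1)$ and assigns them, in increasing order, to the arriving suppliers. If supplier $i$ has time $T_i$, the gambler buys $q_{i,L(T_i)}$ or the remaining demand, whichever is smaller. In random order, the $T_i$ are independent, uniform and independent of the costs. For i.i.d. suppliers the same holds after a random relabeling.

Define
$$G_j=\mathbb E\min\Big(1,\sum_iq_{ij}\Big),\qquad A_j=\mathbb E\sum_i\min(x_i,q_{ij}).$$
For $j\ge1$, these are the expected amounts that the prophet and the gambler buy from suppliers at marginal cost at most $ju/N$. We seek a schedule with $A_j\ge0.7G_j-1/N$ for all $j$.

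### 4.2 Bounding early purchases

LEMMA 2. *Let $W_1,\dots,W_n\in[0,1]$ be independent. Put $Z=(1-\sum_kW_k)_+$ and $Z_i=(1-\sum_{k\ne i}W_k)_+$. Then*
$$\sum_i\mathbb E[Z_i-Z]\ge-\mathbb E[Z]\ln\mathbb E[Z].$$

*Proof.* Write $\mathrm{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb E[Z]\ln\mathbb E[Z]$. Let $\mathrm{Ent}_i$ and $\mathbb E_i$ denote entropy and expectation over $W_i$ alone. Sub-additivity of entropy [14, Chapter 4] states that $\mathrm{Ent}(Z)\le\sum_i\mathbb E\,\mathrm{Ent}_i(Z)$ for any bounded nonnegative function $Z$ of independent variables.

Since $a\ln(a/b)-a+b\ge0$ and $Z_i$ does not depend on $W_i$,
$$\mathrm{Ent}_i(Z)\le\mathbb E_i\big[Z_i-Z-Z\ln(Z_i/Z)\big].$$
Here the logarithmic term is $0$ when $Z=0$. When $Z>0$ we have $Z_i=Z+W_i$ and $\sum_iW_i=1-Z$, so
$$\prod_i\frac{Z_i}Z\ge1+\sum_i\frac{W_i}Z=\frac1Z.$$
Summing over $i$ gives $\mathrm{Ent}(Z)\le\sum_i\mathbb E[Z_i-Z]+\mathbb E[Z\ln Z]$, as required. ∎

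Fix a schedule. Let $W_i(t)=q_{i,L(T_i)}\mathbf 1\{T_i\le t\}$, and define $Z(t)$ and $Z_i(t)$ as in Lemma 2. Put
$$y(t)=1-\mathbb E Z(t),\qquad R_j(t)=\sum_i\mathbb E\min(q_{ij},Z_i(t)),\qquad g(t)=G_{L(t)}.$$
Thus $y(t)$ is the expected amount bought by time $t$. If supplier $i$ arrives at time $t$, it faces demand $Z_i(t)$, which is independent of $(c_i,T_i)$. Hence
$$y(t)=\int_0^tR_{L(s)}(s)\,ds,\qquad A_j=\int_0^1R_{\min(j,L(t))}(t)\,dt. \tag{6}$$
Finally, let $\delta(s)=s+(1-s)\ln(1-s)$, a nonnegative convex function on $[0,1]$.

LEMMA 3. *Every schedule satisfies:*

*(a) $R_j(t)\ge(1-y(t))G_j$ for all $j$ and $t$;*

*(b) $\int_0^1g\le y(1)$;*

*(c) $g\le y'+\delta(y)$ almost everywhere;*

*(d) $\int_0^1A_{L(t)}\,dt\ge\int_0^1(2y-\delta(y))\,dt$.*

*Proof.* (a) We have $\min(q_{ij},Z_i)\ge q_{ij}Z_i$, and the two factors are independent. Also $\mathbb EZ_i\ge\mathbb EZ$ and $\sum_i\mathbb Eq_{ij}\ge G_j$.

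(b) Fix the costs. The vectors $(q_{ij})_i$ increase coordinatewise with $j$, starting from $0$. So there is a vector $d\ge0$ with $\sum_id_i=1$ that is coordinatewise comparable with each of them. (Interpolate between two consecutive vectors, or enlarge the last one.) Then $\min(1,\sum_iq_{ij})=\sum_i\min(d_i,q_{ij})$ for all $j$, whereas
$$\min\Big(1,\sum_iq_{i,L(T_i)}\Big)\ge\sum_i\min(d_i,q_{i,L(T_i)}).$$
Average over the times and then over the costs.

For the other two parts, let $K(t)=\int_0^tR_{L(s)}(t)\,ds$. Averaging over $T_i$ shows that $K(t)=\sum_i\mathbb E\min(W_i(t),Z_i(t))$. Since $\min(W_i,Z_i)=Z_i-Z$, Lemma 2 gives
$$K\ge y-\delta(y). \tag{7}$$

(c) Fix $t$ and put $Q_i=q_{i,L(t)}\ge W_i(t)$. Because $s\mapsto\min(1,s)$ is concave, raising every $W_i$ to $Q_i$ gains at most the sum of the individual gains:
$$\min\Big(1,\sum_iQ_i\Big)\le1-Z+\sum_i\big[\min(Q_i,Z_i)-\min(W_i,Z_i)\big].$$
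Taking expectations gives $g\le y+y'-K$. Now apply (7).

(d) By (6), $A_{L(s)}=y(s)+\int_s^1R_{L(s)}(t)\,dt$. Integrating over $s$ gives $\int_0^1(y+K)$. Apply (7) again. ∎

Call a schedule *cautious* if $A_j\le0.7G_j$ at every used level. Such a schedule leaves enough demand unfilled to serve any level that is open from the start.

LEMMA 4. *A cautious schedule has $\int_0^1y\le0.3$. Consequently, $A_j\ge0.7G_j$ for all $j\le L(0)$.*

*Proof.* At the highest used level $j$ we have $y(1)=A_j\le0.7$. Let
$$\gamma(s)=0.54s-1.115\,\delta(s).$$
This function is concave and $\gamma(0)=0$. Also $\gamma(0.7)>0$, since $\delta(0.7)<0.339$. Its maximum is $1.115e^{-0.54/1.115}-0.575<0.115$. Thus $0\le\gamma\le0.115$ on $[0,0.7]$. Moreover,
$$\int_0^{0.7}\delta=0.0175-0.045\ln0.3<0.0717,\qquad\text{so}\qquad\int_0^{0.7}\gamma>0.052.$$

Using $g\le1$ and Lemma 3(c),
$$\begin{aligned}0.115\,g&\le\gamma(y)+(0.115-\gamma(y))(y'+\delta(y))\\&\le0.54y-\delta(y)+(0.115-\gamma(y))\,y'.\end{aligned}$$
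Integrate, and add $0.585$ times Lemma 3(b):
$$0.7\int_0^1g\le\int_0^1(0.54y-\delta(y))\,dt+\int_0^{y(1)}(0.7-\gamma(s))\,ds.$$
The last integral is at most $0.49-0.052=0.438$. By cautiousness and Lemma 3(d), the left side is at least $\int_0^1(2y-\delta(y))$. Therefore $1.46\int_0^1y\le0.438$, which is the first claim.

If $j\le L(0)$, then $A_j=\int_0^1R_j$, and Lemma 3(a) gives the second claim. ∎

### 4.3 Choosing the schedule

*Proof of Theorem 3.* Put $e_j=A_j-0.7G_j$, so that $e_0=0$. Let $\varepsilon=N^{-2}$ and $h=\varepsilon/(2n)$. Let $t_j$ be the first time at which $L\ge j$, with $t_j=1$ if there is none. Start from $L\equiv0$ and repeat the following step.

> If $e_j+\varepsilon j\ge0$ for all $j$, stop. Otherwise choose $j$ minimizing $e_j+\varepsilon j$, and raise $L$ to $j$ on $[t_j-h,t_j)$.

We show that each step is well defined and preserves the invariant
$$e_m\le e_k\quad\text{whenever $m$ is used and }k\le m. \tag{8}$$
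It holds initially. Taking $k=0$ shows that it implies cautiousness.

The chosen $j$ is positive and satisfies $e_j\le e_k-\varepsilon$ for all $k<j$. In particular $e_j<0$, so $t_j>0$ by Lemma 4. All the $t_k$ are multiples of $h$, so the step is possible and produces a schedule.

The old and new runs differ only if some supplier arrives in the modified interval, which has probability at most $nh$. Each $e_k$ therefore changes by at most $\varepsilon/2$, and (8) holds afterwards for $m=j$.

For the other used levels, (6) gives
$$A_k-A_{k-1}=\int_{t_k}^1\sum_i\mathbb E\big[\min(q_{ik},Z_i(t))-\min(q_{i,k-1},Z_i(t))\big]dt.$$
The bracket is nondecreasing in $Z_i(t)$, and the step can only lower $Z_i(t)$. So $e_k-e_{k-1}$ cannot increase if $t_k$ is unchanged. Let $m\ne j$ be used after the step. Then it was also used before.

- If $m<j$, no $t_k$ with $k\le m$ has changed, so (8) persists.
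- If $m>j$, no $t_k$ with $k>j$ has changed, so $e_m\le e_k$ persists for $j\le k\le m$. For $k<j$ we then have $e_m\le e_j\le e_k$.

Each step raises the level on one of $1/h$ cells, so there are at most $N/h=2nN^3$ steps. At termination, $A_j\ge0.7G_j-1/N$ for all $j$.

The gambler buys nothing at marginal cost above $u$, so its savings equal $\int_0^u\sum_i\min(x_i,q_i(p))\,dp$. By monotonicity in $p$ and (1),
$$u-\mathbb E[\mathrm{ALG}]\ge\frac uN\sum_{j=1}^{N-1}A_j,\qquad u-\mathbb E[\mathrm{OPT}]\le\frac uN\sum_{j=1}^NG_j.$$
Since $G_N\le1$, the theorem follows. ∎

## 5. LIMITS FOR IDENTICAL SUPPLIERS

Theorem 1 might suggest that the constant $0.745$ also extends to convex costs. It does not. Many small i.i.d. suppliers together act like one sure offer, which different portions of the demand meet at different times. This reproduces the hard random-order instances of [12] and of Bubna and Chiplunkar [15], which combine one deterministic reward with many i.i.d. rewards.

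THEOREM 4. *For all sufficiently large $n$, there is an i.i.d. instance with piecewise linear costs and a linear outside option in which every policy satisfies*
$$u-\mathbb E[\mathrm{ALG}]<0.726\,\big(u-\mathbb E[\mathrm{OPT}]\big).$$

*Proof.* Take $u=n$ and
$$c_i(x)=\begin{cases}0&\text{with probability }n^{-2},\\(n-1.4)x&\text{with probability }0.3/n,\\ nx-0.82\min(x,1/n)&\text{otherwise.}\end{cases}$$
The prophet saves $n$ if the first type appears. Otherwise it saves $1.4$ if the second type appears, and $0.82$ if neither does. Its expected savings tend to
$$1+1.4(1-e^{-0.3})+0.82e^{-0.3}>1.9703.$$

We may help the gambler by replacing each supplier with two consecutive offers. The first is for any quantity, with savings per unit $Y\in\{n,1.4,0\}$ according to the type. The second is always for up to $1/n$ units, with savings $0.82$ per unit. Let $F(m)=\mathbb E\max(m,Y)$, and let $F^j$ be its $j$th iterate.

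With $k$ suppliers left, the optimal expected savings form a concave function of the remaining demand. We claim that it is linear on each cell of length $1/n$, and that its multiset of slopes consists of
$$\max\{F^j(0.82),F^k(0)\},\quad j=1,\dots,k,$$
together with $n-k$ copies of $F^k(0)$. This is clear for $k=0$. For $k<n$, prepending a small offer replaces one copy of the smallest slope $F^k(0)$ by $\max\{0.82,F^k(0)\}$. Prepending an unlimited offer replaces each slope $m$ by $\max(m,Y)$. This preserves the order of the slopes, so taking expectations applies the increasing map $F$ to each. The claim follows.

The gambler therefore saves at most
$$\frac1n\sum_{j=1}^n\max\{F^j(0.82),F^n(0)\}. \tag{9}$$
For $0\le m\le n$,
$$F(m)=m+\frac{1+0.3(1.4-m)_+}n-\frac m{n^2}.$$
The iterates in (9) are bounded, and up to $O(n^{-2})$ per step they follow Euler's scheme for the Lipschitz equation $\mu'=1+0.3(1.4-\mu)_+$. The solution with $\mu(0)=0$ is
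$$\mu(t)=\begin{cases}\frac{1.42}{0.3}(1-e^{-0.3t}),&t\le b,\\1.4+t-b,&t\ge b,\end{cases}\qquad b=\frac{\ln1.42}{0.3}\approx1.168856.$$
It reaches $0.82$ at $a=\ln(1.42/1.174)/0.3\approx0.634134$. Hence (9) tends to
$$(1-a)\mu(1)+\int_1^b\mu+\int_b^{1+a}\mu<0.44885+0.22190+0.75964<1.4304.$$
Finally, $1.4304/1.9703<0.726$. ∎

The separation is larger for the cost ratio. For i.i.d. linear costs that ratio is at most $(u/\ell)^{1/e}$ [7]. For convex costs, two i.i.d. suppliers already attain the order of Theorem 2.

THEOREM 5. *For $0<\ell<u$, there is an i.i.d. instance with $n=2$, marginal costs in $[\ell,u]$ and no outside option in which every policy satisfies $\mathbb E[\mathrm{ALG}]\ge\frac16\sqrt{u/\ell}\;\mathbb E[\mathrm{OPT}]$.*

*Proof.* Put $\epsilon=\sqrt{\ell/u}$ and $c_i(x)=\ell x+(u-\ell)\hat c_i(x)$. With probability $\epsilon$ the supplier is *expensive* and $\hat c_i(x)=x$. Otherwise $\hat c_i(x)=\epsilon(x-\frac12)_+$.

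In the instance $\hat c$, the gambler's expected cost given $x_1$ is at least $\epsilon(x_1-\frac12)_++\epsilon(1-x_1)\ge\epsilon/2$. The prophet pays $0$, $\epsilon/2$ or $1$ when zero, one or two suppliers are expensive, so its expected cost is at most $2\epsilon^2$. In the original instance, therefore, $\mathbb E[\mathrm{ALG}]\ge u\epsilon/2$ and $\mathbb E[\mathrm{OPT}]\le\ell+2u\epsilon^2=3\ell$. ∎
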